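# Offline Stochastic Shortest Path: A Short Proof via an Invariant Box

Claude

*Autonomous unpublished manuscript*

## Abstract

In the offline *stochastic shortest path* (SSP) problem, a learner uses logged episodes to find a cheap way of reaching a goal state. The main theorem of Yin, Chen, Wang and Wang (2022) says that pessimistic value iteration returns a proper policy with an instance-dependent error bound. In this paper, we give a short proof of that theorem. We write down a box of value functions whose width is the desired bound, and check that the pessimistic Bellman operator maps the box into itself. Accuracy, pessimism and properness all follow from this inclusion. We recover the leading constant and the order of the remainder under a weaker sample size condition. Three conventions left implicit in the original statement are made explicit, with examples showing that they are needed.

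## 1 Introduction

A goal-oriented agent pays a cost at every step until it reaches a terminal state. Learning such a task offline raises two difficulties. The learned value function depends on the same data as the estimated transitions, so concentration inequalities do not apply to it directly. Also, the learned policy might never terminate.

Yin et al. (2022, Theorem 4.1) address both for their algorithm PVI-SSP. They first derive a crude uniform bound on the learned value. They use it to establish pessimism, and again in a recurrent-class argument for properness. They then repeat the error analysis to reach the instance-dependent bound. We know of no other proof of this theorem.

**Why is one pass enough?** The crude bound only serves to locate the fixed point $\bar V$ of the algorithm, and the desired conclusion already says where to look. Let $W$ be the total one-step error allowance accumulated by an optimal policy. If the algorithm's operator preserves the box $[V^\star,V^\star+W]$, then its unique fixed point lies in that box.

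**Our contributions.**

- We prove the learning guarantee (Theorem 3.1) from one two-sided estimate of the Bellman update (Lemma 4.1) and a bound on the width of the box (Lemma 4.2). The crude-then-refined analysis, both simulation lemmas, the operator comparison lemma and the recurrent-class argument are no longer needed.
- We remove two of the four sample size conditions: the one involving the smallest cost, and the one involving the longest observed episode.
- The same proof covers a variant of the cost bonus that gives a gap-free $\widetilde O(1/n)$ rate on deterministic problems.

### 1.1 Related works

**SSP.** The Bellman theory, including the fact that a Bellman inequality certifies properness, is due to Bertsekas and Tsitsiklis (1991). Tarbouriech et al. (2021) obtain a contraction by skewing the empirical kernel towards the goal and using a floored Bernstein bonus, which goes back to Zhang et al. (2021). Yin et al. (2022) adapt this to the offline problem. Our Lemma A.1 reproves their contraction lemma. The variance estimate in Lemma 4.2 is a form of the total variance bound of Azar et al. (2013) and Yin et al. (2022, Lemma 6.3).

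**Offline tabular RL.** Yin and Wang (2021) prove the finite-horizon counterpart of the bound. Li et al. (2024) treat discounted problems by leave-one-out decoupling and self-bounding. Their algorithm is developed further by Zurek et al. (2025) for average reward and by Liu (2026) for regularized objectives. These results concern other algorithms and criteria, and we do not use them.

**Borrowed tools.** Splitting the estimation error at $V^\star$ is standard (Azar et al., 2017), and Yin et al. (2022) do so too. Concentration of the empirical standard deviation appears in Maurer and Pontil (2009). Invariant order intervals are classical in fixed point theory (Amann, 1976). Factoring a visit count into a first visit and subsequent returns is also standard. Mou and Qian (2024), for example, bound the returns by the horizon of the sampled chain, whereas our Lemma B.1 uses the horizon of the *optimal* policy.

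## 2 Problem setup

**Stochastic shortest path.** There are $S$ non-goal states, $A$ actions, an initial state $s_{\rm init}$, and an absorbing cost-free goal $g$. Playing $(s,a)$ produces a cost $C\in[0,1]$ with mean $c(s,a)$ and, independently, a next state $s'\sim P_{s,a}$. The expected total cost of a policy $\pi$ from $s$ is $V^\pi(s)$. A policy is *proper* if it reaches $g$ almost surely from every state.

**The offline task.** The data are $n$ independent episodes of a stationary policy $\mu$, started at $s_{\rm init}$. Let $d^\pi(s,a)$ be the expected number of plays of $(s,a)$ in an episode of $\pi$. Call a pair *covered* if $d^\mu(s,a)>0$, and let $d_m$ be the least value of $d^\mu$ on covered pairs. Pairs always have $s\ne g$.

### 2.1 Assumptions

**Assumption 2.1 (Positive cost).** $c(s,a)\ge c_{\min}>0$ for all pairs.

When a proper policy exists, this assumption gives a deterministic proper optimal policy $\pi^\star$. Its value satisfies $V^\star(s)=\min_a\{c(s,a)+P_{s,a}V^\star\}$, with the minimum attained at $\pi^\star(s)$ (Bertsekas and Tsitsiklis, 1991).

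**Assumption 2.2 (Coverage).** $\mu$ is proper, and $\mu(\pi^\star(s)\mid s)>0$ for every $s$.

This follows from Assumption 2.5 of Yin et al. (2022) by taking $s$ as the starting state.

**Some notations.** Put $d^\star=d^{\pi^\star}$ and $B_\star=\|V^\star\|_\infty$. Let $\bar T\ge1$ be the largest expected time for $\pi^\star$ to reach $g$. We write $\mathrm{sd}$ for standard deviation.

Let $\mathcal X$ be the set of non-goal states that $\mu$ can reach from $s_{\rm init}$. Covered pairs lead only into $\mathcal X\cup\{g\}$, and $(s,\pi^\star(s))$ is covered for every $s\in\mathcal X$. We therefore regard value vectors as functions on $\mathcal X$, extended by zero at $g$.

Let $P^\star$ be the transition matrix of $\pi^\star$ restricted to $\mathcal X$, and set
$$D=(I-P^\star)^{-1}=\sum_{h\ge0}(P^\star)^h .$$
The entries of $D$ are expected visit counts. They are nonnegative, each row sums to at most $\bar T$, and the row of $s_{\rm init}$ is $d^\star(\cdot,\pi^\star(\cdot))$. When $D$ acts on a function of pairs, that function is evaluated at $(s,\pi^\star(s))$.

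## 3 Offline Learning in SSP

The algorithm takes bounds $\widetilde B\ge B_\star$ and $\widetilde T\ge\bar T$, and a confidence parameter $\iota$. When a pair is fixed, we drop it from the notation.

> **Algorithm 1: PVI-SSP (Yin et al., 2022)**
>
> 1. For each pair, let $N$ be its number of plays in the data. Let $n_{\min}$ and $n_{\max}$ be the least and greatest positive counts.
> 2. If $N>0$, form the empirical mean cost $\hat c$ and kernel $\widehat P$. Set $\widetilde P=(n_{\max}\widehat P+\mathbf 1_g)/(n_{\max}+1)$ and $\hat u=\sqrt{\hat c}$.
> 3. Set $F_{s,a}(V)=+\infty$ if $N=0$. Otherwise set $F_{s,a}(V)=\hat c+\widetilde PV+b(V)$, where
> $$\begin{aligned}b(V)={}&\hat u\sqrt{\frac{2\iota}{N}}+\frac{7\iota}{3N}+\max\Big\{2\,\mathrm{sd}_{\widetilde P}(V)\sqrt{\frac\iota N},\ \frac{4\widetilde B\iota}{N}\Big\}\\&+\frac{\widetilde B}{N}+\frac{16\widetilde B\iota}{3N}+180\sqrt{\frac{3\widetilde T\widetilde BS}{2Nn_{\min}}}\Big(\sqrt{\widetilde B}+1\Big)\iota .\end{aligned}$$
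> 4. Starting from $V=\widetilde B$ on non-goal states, iterate $\mathcal TV(s)=\min_a\min\{F_{s,a}(V),\widetilde B\}$ to its limit $\bar V$.
> 5. Output $\bar\pi(s)\in\arg\min_a\min\{F_{s,a}(\bar V),\widetilde B\}$.

For this published bonus, put $u=\sqrt c$. We also allow the *variance bonus*, in which $\hat u$ is the empirical standard deviation of the cost and $u=\mathrm{sd}(C)$. In both cases $\mathrm{sd}(C)\le u\le\sqrt c$. Define
$$v=\mathrm{sd}_{P_{s,a}}(V^\star),\qquad \sigma^2(s,a)=v^2+u^2 .$$

**Theorem 3.1 (Offline policy learning in SSP).** *Suppose Assumptions 2.1 and 2.2 hold. Let $\delta\in(0,1)$, $\iota\ge96\log(12S^2A/\delta)$, and*
$$n\ge n_1:=\frac{\iota}{d_m}\max\Big\{2\cdot26^2S\bar T^2,\ 10^5\,\widetilde T\big(1+\widetilde B^{-1/2}\big)^2\Big\}.$$
*With probability at least $1-\delta$, the following holds. If $\widetilde B\ge1.1B_\star$, or more generally if $\bar V<\widetilde B$ on $\mathcal X$, then $\bar\pi$ is proper on $\mathcal X$ and*
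$$\begin{aligned}0\le V^{\bar\pi}(s_{\rm init})-V^\star(s_{\rm init})\le{}&4\sum_{s,a}d^\star(s,a)\sqrt{\frac{2\sigma^2(s,a)\,\iota}{n\,d^\mu(s,a)}}\\&+\frac{870(\widetilde B+1)\sqrt{S\widetilde T}\,\iota}{n}\sum_{s,a}\frac{d^\star(s,a)}{\sqrt{d^\mu(s,a)\,d_m}},\end{aligned}$$
*where the sums run over covered pairs.*

**On the bound.** The first term is that of Theorem 4.1 in Yin et al. (2022), who write $\mathrm{Var}_{P_{s,a}}[V^\star+c]$ for $\sigma^2$. The second has the order of the $\widetilde O(1/n)$ remainder at the end of their proof. Section 5 explains the variance notation, the condition on the cap $\widetilde B$, and the role of $\mathcal X$.

**On the sample size.** The original threshold $n_0$ is a maximum of four terms, two of which are
$$\frac{2\cdot26^2S\iota\bar T^2(\sqrt{B_\star}+1)^2}{d_m}\qquad\text{and}\qquad\frac{10^6(\sqrt{\widetilde B}+1)^4S\iota\bar T\widetilde T}{B_\star(\sqrt{B_\star}+1)^2d_m}.$$
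They dominate the two terms of $n_1$, so $n_1\le n_0$. Moreover, $n_1$ decreases with $\widetilde B$. Any known upper bound on $B_\star$ can thus be multiplied by $1.1$ without requiring more data.

**On optimality.** If $d^\star\le C^\star d^\mu$, then Cauchy–Schwarz and (4) below bound the first term by $4\sqrt{2SC^\star(B_\star^2+B_\star)\iota/n}$. For $B_\star>1$, this is the minimax rate stated by Yin et al. (2022), up to the logarithm.

## 4 Sketch of the analysis

For a covered pair, set
$$\varepsilon=\sqrt{\iota/N},\qquad\bar\varepsilon=\sqrt{\iota/n_{\min}},\qquad R=\Big(\widetilde B+\sqrt{\widetilde B}\Big)\sqrt{\widetilde T}\,\bar\varepsilon,\qquad\rho=\sqrt S\,\varepsilon R .$$
The last term of the bonus is exactly $180\sqrt{3/2}\,\rho$. Define the one-step allowance and its total under $\pi^\star$ by
$$w=4\varepsilon\sigma+5\varepsilon^2+290\rho,\qquad W=Dw .$$

Appendix B gives an event $\mathcal E$ of probability at least $1-\delta$. It concerns only the counts and the averages of finitely many fixed functions. On $\mathcal E$, the argument is deterministic and rests on two estimates.

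**Lemma 4.1 (One-step sandwich).** *On $\mathcal E$, for every covered pair and every $V$ with $\|V-V^\star\|_\infty\le20R$,*
$$c+PV\le F(V)\le c+PV+w .$$

**Lemma 4.2 (Width of the box).** *On $\mathcal E$, $\|W\|_\infty\le20R$.*

The sandwich therefore holds throughout the box $[V^\star,V^\star+W]$. Its left side keeps $\mathcal TV$ above $V^\star$. Its right side, used at the action $\pi^\star(s)$, keeps $\mathcal TV$ below $V^\star+W$. Hence $\bar V$ lies in the box.

Using the left side once more, at $\bar V$ and $\bar\pi(s)$, gives $V^{\bar\pi}\le\bar V$. This proves the bound, and it proves properness because costs are positive. The full proof is in Appendices A–C.

## 5 Discussions

The printed statement of the original theorem needs three conventions. Its proof uses each of them, and none can be dropped.

### 5.1 The knowledge of $\widetilde B$

The original proof uses $\bar V(s)=F_{s,\bar\pi(s)}(\bar V)$, which presumes that the cap does not bind. At a state where $\bar V(s)=\widetilde B$, all actions tie in step 5.

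For example, take one state and two actions of cost $1$, one exiting and one looping, with $\widetilde B=B_\star=1$. Both capped scores equal $1$ for all data, so step 5 may return the loop. Theorem 3.1 excludes only such ties, and shows that they do not occur once $\widetilde B\ge1.1B_\star$.

### 5.2 On the variance of the cost

Yin et al. (2022) expand $\mathrm{Var}_{P_{s,a}}[V^\star+c]$ as $v^2+c(s,a)$; see the proof of their Proposition I.3. This is our $\sigma^2$ for the published bonus. The literal reading $v^2+\mathrm{Var}(C)$ is covered in two ways.

- For the variance bonus, it is exactly Theorem 3.1.
- For the published bonus, it holds if $\widetilde O(1/n)$ may depend on the least positive suboptimality $\Delta$ of a deterministic policy. Indeed, the loss $x$ satisfies $x\le x^2/\Delta$, and $x^2=\widetilde O(1/n)$ by Theorem 3.1.

For the published bonus, the literal reading with a gap-free remainder is false. Take one state and two exiting actions with deterministic costs $\frac12$ and $\frac12+\gamma$, where $\gamma=\sqrt{\iota/n}$ and $n$ is large. Let $\mu=(0.1,0.9)$ and $\widetilde B=\widetilde T=1$. On $\mathcal E$, the counts satisfy $N_1\le0.15n$ and $N_2\ge0.85n$, so
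$$F_1-F_2\ge\gamma\Big(-1+\sqrt{1/0.15}-\sqrt{2/0.85}\Big)>0 .$$
The algorithm loses $\sqrt{\iota/n}$, although every variance is zero.

### 5.3 Unreachable states

The original proof takes $\mathcal X$ to be the whole state space when it bounds the counts from below. In that case Theorem 3.1 gives properness everywhere. No algorithm can guarantee it outside $\mathcal X$: at an unreachable state with one exiting and one looping action, the data do not reveal which is which.

## 6 Conclusion

The guarantee for PVI-SSP follows from the invariance of one box under the pessimistic Bellman operator. The argument needs no preliminary estimate of the learned value and no bound on the length of the logged episodes. As in the original theorem, the remainder still depends on $\widetilde T$ and $d_m$.

## A Convergence of Algorithm 1

Let $\mathcal V=[0,\widetilde B]^{\mathcal X}$. Since $F\ge0$, the operator $\mathcal T$ maps $\mathcal V$ into itself.

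**Lemma A.1.** *$\mathcal T$ is a contraction on $\mathcal V$ in the supremum norm.*

*Proof.* Fix $V,U\in\mathcal V$ and a pair with $N>0$. Put $\lambda=2\varepsilon/\mathrm{sd}_{\widetilde P}(V)$ if the first entry attains the maximum in $b(V)$, and $\lambda=0$ otherwise. Then $0\le\lambda\le1/\widetilde B$. In both cases, using $\mathrm{Cov}(V,U)\le\mathrm{sd}(V)\,\mathrm{sd}(U)$ in the first,
$$F(V)-F(U)\le\widetilde P(V-U)+\lambda\,\mathrm{Cov}_{\widetilde P}(V,V-U)=\sum_xq(x)(V-U)(x),$$
where $q(x)=\widetilde P(x)\big[1+\lambda(V(x)-\widetilde PV)\big]$ is a probability vector on $\mathcal X\cup\{g\}$.

Since $\widetilde PV\le(1-\widetilde P(g))\widetilde B$, we have $q(g)\ge\widetilde P(g)^2\ge(n_{\max}+1)^{-2}$. As $V-U$ vanishes at $g$, the map $F$ is Lipschitz with constant $1-(n_{\max}+1)^{-2}$. Taking minima preserves this constant. ∎

## B High probability event

Throughout, $n\ge n_1$ and $L=\log(12S^2A/\delta)$, so that $\iota\ge96L$.

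### B.1 Visit counts

The original analysis applies Hoeffding's inequality with the longest observed episode as the range. That range is random, so we argue differently.

**Lemma B.1.** *For a covered pair $z=(s,a)$ with $d=d^\mu(z)$, we have $|N-nd|\le nd/2$ with probability at least $1-2e^{-L}$.*

*Proof.* Let $Y$ count the plays of $z$ in one episode, and let $p=\mathbb P(Y\ge1)$. By the Markov property, given $Y\ge1$, the variable $Y$ is geometric with some mean $m\ge1$. This geometric law has $k$-th rising factorial moment $k!\,m^k$. Hence
$$d=pm,\qquad\mathbb EY^k\le k!\,p\,m^k.\tag{1}$$

We bound $p$ from below. Let $G(x)$ be the expected number of plays of $z$ under $\mu$ from state $x$, and let $H(x,a')=\mathbf 1\{(x,a')=z\}+P_{x,a'}G$. Reveal the states and actions of an episode one at a time. When action $a'$ is revealed at $x$, the Doob martingale of $Y$ moves by $H(x,a')-G(x)$. Martingale increments are orthogonal, so
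$$\sum_{x,a'}d^\mu(x,a')\big(H(x,a')-G(x)\big)^2\le\mathbb EY^2\le2dm .$$
Thus $|H-G|\le\theta:=\sqrt{2dm/d_m}$ on covered pairs, and $\theta\ge1$.

At the pairs $(x,\pi^\star(x))$, this gives $(I-P^\star)G\le1+\theta$. Applying $D$ gives $G\le(1+\theta)\bar T$. At $z$, it gives $m=H(z)\le G(s)+\theta\le3\theta\bar T$. Squaring yields
$$p=\frac dm\ge\frac{d_m}{18\bar T^2},$$
and so $np\ge25L$. By (1) and Lemma D.1 with $\nu=2pm^2$ and $\kappa=m$, with probability at least $1-2e^{-L}$,
$$|N-nd|\le nd\Big(2\sqrt{\frac L{np}}+\frac L{np}\Big)\le\frac{nd}2 .\qquad∎$$

When the counts of all covered pairs obey this bound, $\bar\varepsilon^2\le2\iota/(nd_m)$. The two terms of $n_1$ then give
$$\sqrt S\,\bar T\bar\varepsilon\le\frac1{26},\qquad R<\frac{\widetilde B}{220}.\tag{2}$$

### B.2 Empirical averages

**Lemma B.2.** *With probability at least $1-\delta$, every covered pair satisfies $|N-nd^\mu|\le nd^\mu/2$ and*
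$$\begin{aligned}
&\text{(E1)}\quad|\hat c-c|\le\varepsilon u+\varepsilon^2/2,&&|\hat u-u|\le\varepsilon,\\
&\text{(E2)}\quad|(\widetilde P-P)V^\star|\le\varepsilon v+\widetilde B\varepsilon^2,&&|\mathrm{sd}_{\widetilde P}(V^\star)-v|\le\widetilde B\varepsilon,\\
&\text{(E3)}\quad\textstyle\sum_{x\in\mathcal X}|\widetilde P(x)-P(x)|\le\sqrt S\,\varepsilon .
\end{aligned}$$
*We call this event $\mathcal E$.*

*Proof.* Generate the data by giving each pair an i.i.d. sequence of outcomes $(C,s')$, whose $j$-th entry is used at the $j$-th play. For a covered pair, consider these $[0,1]$-valued functions of an outcome:

- $f_1=C$ and $f_2=V^\star(s')/\widetilde B$;
- $(f_i-\mathbb Ef_i)^2$ for $i=1,2$;
- $\mathbf 1\{s'=x\}$ for $x\in\mathcal X$.

For each such $f$, apply Lemma D.1 to $f-\mathbb Ef$, with $K=\lfloor3nd^\mu/2\rfloor$, $\nu=\mathrm{Var}f$ and $\kappa=1$. Together with Lemma B.1, the total failure probability is at most $2SA(S+5)e^{-L}\le\delta$. Outside the failure event, $N\le K\le3N$ and (2) holds.

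Write $\widehat{\mathbb E}f$ for the empirical mean if $f$ is a function of $C$, and for $\widetilde Pf$ if it is a function of $s'$. Replacing $\widehat P$ by $\widetilde P$ moves a mean by at most $1/N$. Hence
$$|\widehat{\mathbb E}f-\mathbb Ef|\le\sqrt{\frac{6L}N}\,\mathrm{sd}(f)+\frac{2L}N\le\frac\varepsilon4\,\mathrm{sd}(f)+\frac{\varepsilon^2}{16}.\tag{3}$$
This gives the first halves of (E1) and (E2). Summing over the indicators gives (E3), because $\sum_{x\in\mathcal X}\sqrt{P(x)}\le\sqrt S$ and $\sqrt S\varepsilon\le1$.

Next, $t:=\big|(\widehat{\mathbb E}f)^{1/2}-(\mathbb Ef)^{1/2}\big|$ is at most $\varepsilon/2$. Otherwise, dividing (3) by the sum of the two roots and using $\mathrm{sd}(f)\le(\mathbb Ef)^{1/2}$ would give $t\le\varepsilon/4+\varepsilon/8$. Taking $f=C$ completes (E1) for the published bonus.

Taking $f=(f_i-\mathbb Ef_i)^2$ shows that $\mathrm{sd}(f_i)$ is within $\varepsilon/2$ of
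$$\Big(\widehat{\mathrm{sd}}(f_i)^2+(\widehat{\mathbb E}f_i-\mathbb Ef_i)^2\Big)^{1/2},$$
where $\widehat{\mathrm{sd}}$ is computed under $\widehat{\mathbb E}$. By (3), this quantity is within $\varepsilon/2$ of $\widehat{\mathrm{sd}}(f_i)$. This completes (E2), and (E1) for the variance bonus. ∎

## C Proof of Theorem 3.1

We work on $\mathcal E$.

*Proof of Lemma 4.1.* Note that $\widetilde B/N\le\widetilde B\varepsilon^2\le\rho$. The difference $F(V)-c-PV$ is the sum of four parts.

1. By (E1), $\hat c-c+\sqrt2\,\varepsilon\hat u+\frac73\varepsilon^2$ lies in $[0,\ (1+\sqrt2)\varepsilon u+5\varepsilon^2]$.
2. By (E2) and (E3), $(\widetilde P-P)V=(\widetilde P-P)V^\star+(\widetilde P-P)(V-V^\star)$ has absolute value at most $\varepsilon v+21\rho$.
3. Standard deviation is a seminorm, so (E2) gives $|\mathrm{sd}_{\widetilde P}(V)-v|\le\widetilde B\varepsilon+20R$. Hence $\max\{2\varepsilon\,\mathrm{sd}_{\widetilde P}(V),4\widetilde B\varepsilon^2\}$ is within $42\rho$ of $2\varepsilon v$.
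4. The last three terms of the bonus sum to a number in $[220\rho,227\rho]$.

Adding them,
$$0\le F(V)-c-PV\le\varepsilon\big((1+\sqrt2)u+3v\big)+5\varepsilon^2+290\rho\le w .$$
The last step is Cauchy–Schwarz, with $(1+\sqrt2)^2+3^2\le16$. ∎

*Proof of Lemma 4.2.* Let $\Phi=(2B_\star+1)V^\star-(V^\star)^2$, which is at most $B_\star^2+B_\star$. Along $\pi^\star$ we have $V^\star-P^\star V^\star=c$, so
$$(I-P^\star)\Phi=(2B_\star+1)c+v^2-c\,(V^\star+P^\star V^\star)\ge c+v^2\ge\sigma^2 .$$
Applying $D$,
$$D\sigma^2\le B_\star^2+B_\star.\tag{4}$$
Cauchy–Schwarz gives $D\sigma\le\sqrt{\bar T(B_\star^2+B_\star)}\le R/\bar\varepsilon$. Also, $\bar T\bar\varepsilon^2\le R^2/\widetilde B$. By (2),
$$W\le4R+\frac{5R^2}{\widetilde B}+290\sqrt S\,\bar T\bar\varepsilon R\le\Big(4+\frac5{220}+\frac{290}{26}\Big)R\le20R .\qquad∎$$

*Proof of Theorem 3.1.* **The box is invariant.** Let $\mathcal K=\{V\in\mathcal V:V^\star\le V\le V^\star+W\}$. This set is closed and contains $V^\star$. By Lemma 4.2, Lemma 4.1 applies to every $V\in\mathcal K$. For each covered pair,
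$$F_{s,a}(V)\ge c(s,a)+P_{s,a}V^\star\ge V^\star(s).$$
Uncovered pairs have $F=+\infty$, and $\widetilde B\ge V^\star$, so $\mathcal TV\ge V^\star$. Choosing the action $\pi^\star(s)$ and using $W=w+P^\star W$,
$$\mathcal TV\le c+P^\star(V^\star+W)+w=V^\star+W .$$
Thus $\mathcal T\mathcal K\subseteq\mathcal K$. By Lemma A.1, $\bar V=\lim_k\mathcal T^kV^\star$ lies in $\mathcal K$. In particular, if $\widetilde B\ge1.1B_\star$, then (2) gives $\bar V\le B_\star+20R<\widetilde B$.

**The output policy.** Suppose $\bar V<\widetilde B$ on $\mathcal X$. For $s\in\mathcal X$, the pair $(s,\bar\pi(s))$ is then covered, so $\bar\pi$ stays in $\mathcal X\cup\{g\}$. By Lemma 4.1,
$$\bar V(s)=F_{s,\bar\pi(s)}(\bar V)\ge c(s,\bar\pi(s))+P_{s,\bar\pi(s)}\bar V .$$
Iterating and using $\bar V\ge0$, the expected cost of any finite number of steps of $\bar\pi$ is at most $\bar V(s)$. Hence
$$V^\star\le V^{\bar\pi}\le\bar V\le V^\star+W .$$
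The expected time to reach $g$ is at most $\widetilde B/c_{\min}$, so $\bar\pi$ is proper on $\mathcal X$.

**The bound.** We have $W(s_{\rm init})=\sum_{s,a}d^\star(s,a)\,w(s,a)$. Since $\sqrt{\widetilde B}\le(\widetilde B+1)/2$,
$$w\le4\varepsilon\sigma+435(\widetilde B+1)\sqrt{S\widetilde T}\,\varepsilon\bar\varepsilon .$$
Substituting $\varepsilon^2\le2\iota/(nd^\mu(s,a))$ and $\bar\varepsilon^2\le2\iota/(nd_m)$ gives the stated inequality. ∎

## D Technical lemma

**Lemma D.1 (Bernstein's inequality, maximal form).** *Let $X_1,\dots,X_K$ be i.i.d. with $\mathbb E|X_1|^k\le\frac{k!}2\nu\kappa^{k-2}$ for every integer $k\ge2$. For $L>0$, with probability at least $1-2e^{-L}$,*
$$\max_{j\le K}\Big|\sum_{i\le j}(X_i-\mathbb EX_i)\Big|\le\sqrt{2K\nu L}+\kappa L .$$

This is Theorem 2.10 of Boucheron et al. (2013), applied to $\pm X_i$. That theorem bounds the log moment generating function of the centered sum by $K\nu\lambda^2/(2(1-\kappa\lambda))$ for $0<\lambda<1/\kappa$. Using Doob's maximal inequality in place of Markov's in the Chernoff step gives the maximum over $j$.
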